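\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Vd}{\mathbb{V}_{div}}
\newcommand{\Gd}{\mathbb{G}_{div}}
\newcommand{\bp}{\bar\varphi}
\newcommand{\hp}{\hat\varphi}

\title{\large\bfseries A SHORT PROOF OF REGULARITY FOR THE TWO-DIMENSIONAL NONLOCAL CAHN-HILLIARD-BRINKMAN SYSTEM WITH SINGULAR POTENTIAL AND DEGENERATE MOBILITY}
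\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We give a short proof of the strong solution theorem of Dharmatti and Greeshma for the nonlocal Cahn-Hilliard-Brinkman (CHB) system, in a corrected form. The setting is theirs: two dimensions, constant viscosity, a $W^{2,1}$ kernel, and a degenerate mobility that compensates the singularity of the potential. The proof uses one Galerkin scheme, set up in the Kirchhoff variable, and two estimates. The potential is never regularised. An initial datum in $H^1$ with values in $[-1,1]$ gives a solution that is bounded in $H^2$ away from $t=0$. The bound extends to $t=0$ exactly when the datum lies in $H^2$ and satisfies the no-flux condition, which the original statement omits. The logarithmic potential is covered. The double obstacle potential is excluded by the original hypotheses, and we show that the conclusion can fail for it when the mobility is non-degenerate. For compatible data we also derive the first order optimality condition of the associated tracking problem.

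\setcounter{section}{1}
\section*{Introduction}

Let $\Omega\subset\mathbb{R}^2$ be a bounded, connected, smooth domain with outward normal $\bn$. For $T>0$ put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The nonlocal CHB system for the relative concentration $\varphi$ and the velocity $\bu$ of a binary fluid in a porous medium is
\begin{align}
\varphi'+\nabla\cdot(\bu\varphi)&=\nabla\cdot(m(\varphi)\nabla\mu) &&\text{in }Q,\label{s1}\\
\mu&=a\varphi-J*\varphi+F'(\varphi) &&\text{in }Q,\label{s2}\\
-\nu\Delta\bu+\eta\bu+\nabla\pi&=\mu\nabla\varphi+\bh,\qquad \nabla\cdot\bu=0 &&\text{in }Q,\label{s3}
\end{align}
with the boundary and initial conditions
\begin{equation}\label{s4}
m(\varphi)\nabla\mu\cdot\bn=0,\quad \bu=0\quad\text{on }\Sigma,\qquad \varphi(0)=\varphi_0\quad\text{in }\Omega.
\end{equation}
Here $(J*\varphi)(x)=\int_\Omega J(x-y)\varphi(y)\,dy$, $a=J*1$, and $\bh$ is an external force. The model potential and mobility are
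\begin{equation}\label{log}
F_{\log}(s)=\tfrac{\theta}{2}\big((1+s)\log(1+s)+(1-s)\log(1-s)\big)+\tfrac{\theta_c}{2}(1-s^2),\qquad m(s)=1-s^2,
\end{equation}
with $0<\theta<\theta_c$. For this pair the product $\lambda=mF''$ is smooth on $[-1,1]$.

The cancellation in $mF''$ was used by Elliott and Garcke \cite{EG} for the local Cahn-Hilliard equation, and in \cite{FGR} for the nonlocal equation coupled with the Navier-Stokes equations. For the latter system, Frigeri, Gal, Grasselli and Sprekels \cite{FGGS} constructed strong solutions by combining a time discretisation with approximations of $m$ and $F$. Its optimal control is treated in \cite{FGS}. Maximal regularity methods are applied to the nonlocal Cahn-Hilliard equation in \cite{FGG}, and the coupling with Darcy's law is studied in \cite{CFG}. These works include situations that we do not consider, such as variable viscosity or three dimensions.

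The nonlocal CHB system with a regular potential was analysed in \cite{DPG} and \cite{DP}. For a singular potential, Dharmatti and Greeshma \cite[Theorem 3.1]{DG} state that data $\varphi_0\in H^2(\Omega)$ give a solution with
\begin{equation}\label{goal}
\varphi\in L^\infty(0,T;H^2),\qquad \varphi'\in L^\infty(0,T;L^2)\cap L^2(0,T;H^1),\qquad \bu\in L^2(0,T;H^2).
\end{equation}
Their study of optimal control rests on this theorem. Their proof regularises $F$ and $m$, takes strong solutions of the regularised problems from the argument of \cite{DP}, and passes to the limit after a chain of alternating parabolic and elliptic estimates.

Our aim is to prove this theorem directly, under assumptions [N], [J] and [A] of Section 2, which are contained in those of \cite{DG}. As always for these potentials, $|\varphi_0|\le1$. Two points in the original statement need correction, and both are justified in Section \ref{sharp}.
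\begin{itemize}
\item The regularity \eqref{goal} forces $\varphi_0$ to satisfy the no-flux condition \eqref{comp}. This condition appears in \cite{FGGS,FGS} but not in \cite[Theorem 3.1]{DG}, which is false without it. We prove \eqref{goal} under this condition. Without it, we prove the same regularity on $(\tau,T)$ for every $\tau>0$.
\item The statement in \cite{DG} also names the double obstacle potential $F_{do}(s)=\frac12(1-s^2)+\mathbb{I}_{[-1,1]}(s)$. This potential never satisfies the hypotheses of that theorem. If they are relaxed to admit the non-degenerate mobility proposed there, the conclusion fails in general.
\end{itemize}

The idea of the proof is to write the whole system as one equation
\[
\beta(x,w)'=\nabla\cdot(\nabla w+\bG)
\]
for the Kirchhoff transform $w$ of $\varphi$, and to discretise $w$ rather than $\varphi$. The field $\bG$ contains the convection and the convolution terms, and it is a bounded Lipschitz function of $\varphi$ in $L^2$. The function $w'$ is then admissible as a test function in the Galerkin scheme. Testing the equation and its time derivative with it gives two estimates that involve no second derivatives in space. Elliptic regularity for $w$ is used once, after the passage to the limit. No earlier existence result for a Cahn-Hilliard equation is needed.

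The simplification lies in this arrangement, and the ingredients are known. The Kirchhoff transform and its time derivative as a test function are used in \cite{FGGS,FGS,DG}, and our two estimates are variants of those in \cite{DG}. Galerkin methods for equations of the above form go back at least to Alt and Luckhaus \cite{AL}. Differentiating a Galerkin system in time, with the initial datum placed in the basis, is a classical device; see \cite{Lio,Tem}.

Section 2 contains the assumptions and the standard tools. Section 3 proves existence and uniqueness, and then discusses the two corrections. Sections 4 and 5 treat the control problem of \cite{DG}. There we obtain its optimality condition without the linearised system and the higher order stability estimate used in \cite{DG,FGS}.

\section{Mathematical Setting and Notion of Solution}

Let $H=L^2(\Omega)$ and $V=H^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, for scalar and vector functions alike. The spaces $\Gd$ and $\Vd$ are the closures in $L^2$ and $H^1$ of the smooth, compactly supported, divergence-free fields. The norm of $\Vd'$ is $\|\cdot\|_*$. The force belongs to
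\[
\mathcal{U}=\{\bh\in L^\infty(0,T;\Gd):\bh'\in L^2(0,T;\Vd')\},\qquad
\|\bh\|_{\mathcal U}=\|\bh\|_{L^\infty(0,T;\Gd)}+\|\bh'\|_{L^2(0,T;\Vd')}.
\]
We use the representative of $\bh$ that is continuous in $\Vd'$. By weak compactness, $\|\bh(t)\|\le\|\bh\|_{\mathcal U}$ for every $t$.

Our assumptions are the following.
\begin{enumerate}
\item[\textbf{[N]}] $\nu>0$ is constant, and $\eta\in L^\infty(\Omega)$ is nonnegative.
\item[\textbf{[J]}] $J$ is even and of class $W^{2,1}$ on the set $\Omega-\Omega$ where it is evaluated.
\item[\textbf{[A]}] $F\in C^2(-1,1)$, $m\in C^1[-1,1]$, $m(\pm1)=0$, and $\lambda=mF''$ extends to a function in $C^1[-1,1]$. For some $\alpha_1>0$,
\[
A(x,s):=\lambda(s)+a(x)m(s)\ge\alpha_1\qquad\text{on }\Omega\times[-1,1].
\]
\end{enumerate}
Assumption [A] follows from [A1], [A4] and the $C^1$ hypotheses of \cite[Theorem 3.1]{DG}. Conditions [A2] and [A3] of that paper are not needed. For \eqref{log} we have $A=\theta+(a-\theta_c)(1-s^2)$, so [A] holds when $\inf a>\theta_c-\theta$. By [J] and Young's inequality,
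\begin{equation}\label{conv}
\|J*\varphi\|_{W^{2,p}}\le C\|\varphi\|_{L^p}\quad(1\le p\le\infty),\qquad\text{so that } a\in W^{2,\infty}(\Omega).
\end{equation}

We suppress the variable $x$ in $A(x,\varphi)$ and similar expressions. Set
\[
K\varphi=\varphi\nabla a-\nabla J*\varphi,\qquad \ff(\varphi)=\varphi\,\nabla J*\varphi-\tfrac12\varphi^2\nabla a.
\]
Away from the pure phases $\varphi=\pm1$, equation \eqref{s2} gives
\[
m(\varphi)\nabla\mu=A(\varphi)\nabla\varphi+m(\varphi)K\varphi,\qquad
\mu\nabla\varphi=\ff(\varphi)+\nabla\big(F(\varphi)+\tfrac12a\varphi^2-\varphi\,J*\varphi\big).
\]
As in \cite{FGS,DG}, the first identity is taken as the definition of $m(\varphi)\nabla\mu$, and the gradient in the second is absorbed into the pressure.

For $\bg\in\Vd'$, let $R\bg\in\Vd$ be the Lax-Milgram solution of
\[
\nu(\nabla R\bg,\nabla\bv)+(\eta R\bg,\bv)=\langle\bg,\bv\rangle\qquad\forall\,\bv\in\Vd.
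\]
The operator $R:\Vd'\to\Vd$ is bounded and symmetric.

\begin{definition}[Weak and strong solutions]
A \emph{weak solution} of \eqref{s1}--\eqref{s4} is a pair $(\varphi,\bu)$ such that $\varphi\in L^2(0,T;V)\cap H^1(0,T;V')$, $|\varphi|\le1$, $\varphi(0)=\varphi_0$, $\bu=R(\ff(\varphi)+\bh)$ and, for a.e.\ $t$,
\begin{equation}\label{weak}
\langle\varphi',\zeta\rangle+(\bq,\nabla\zeta)=0\quad\forall\,\zeta\in V,\qquad\text{where }\ \bq=A(\varphi)\nabla\varphi+m(\varphi)K\varphi-\varphi\bu .
\end{equation}
It is a \emph{strong solution} if also $\varphi\in L^2(0,T;H^2)\cap H^1(0,T;H)$ and $\bu\in L^2(0,T;H^2)$.
\end{definition}

For a strong solution, $\bq(t)\in H^1$ for a.e.\ $t$. Hence the equations hold a.e.\ in $Q$ with a suitable pressure, and the boundary conditions hold in the sense of traces. We call $\varphi_0$ \emph{compatible} if
\begin{equation}\label{comp}
\varphi_0\in H^2(\Omega)\qquad\text{and}\qquad\big(A(\varphi_0)\nabla\varphi_0+m(\varphi_0)K\varphi_0\big)\cdot\bn=0\ \text{ on }\partial\Omega.
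\end{equation}

The existence proof uses three textbook facts.
\begin{itemize}
\item Ladyzhenskaya's inequality:
\begin{equation}\label{lady}
\|\zeta\|_{L^4}^2\le C\|\zeta\|\,\|\zeta\|_V\qquad\text{for }\zeta\in V.
\end{equation}
\item Regularity for the Stokes problem \cite[Chapter I, \S2]{Tem}, applied with the force $\bg-\eta R\bg$:
\begin{equation}\label{stokes}
\|R\bg\|_{H^2}\le C\|\bg\|\qquad\text{for }\bg\in L^2(\Omega)^2.
\end{equation}
\item Regularity for the Neumann Laplacian \cite[Chapter 2]{Gri}: if $w\in V$, $g\in H$, $\bG\in V^2$ and $(\nabla w+\bG,\nabla\zeta)=(g,\zeta)$ for all $\zeta\in V$, then $w\in H^2(\Omega)$ and
\begin{equation}\label{neu}
\|w\|_{H^2}\le C\big(\|g\|+\|\bG\|_V+\|w\|\big).
\end{equation}
\end{itemize}

\section{Existence of a Strong Solution}

In this section $C$ denotes constants that may depend on $\Omega$, $T$, $\varphi_0$, the quantities in [N], [J], [A], and an upper bound for $\|\bh\|_{\mathcal U}$. They never depend on the Galerkin index.

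\subsection{Reduction to a Single Equation}

Let $\hat s=\max\{-1,\min\{s,1\}\}$. Extend $m$ and $\lambda$ to $\mathbb R$ by $m(s)=m(\hat s)$ and $\lambda(s)=\lambda(\hat s)$. Then $m$ vanishes outside $(-1,1)$, and $A$ is bounded, Lipschitz and at least $\alpha_1$ on $\Omega\times\mathbb R$. Put
\[
b(s)=\int_0^s m(\tau)\,d\tau,\qquad B(x,s)=\int_0^sA(x,\tau)\,d\tau,
\]
and let $\beta(x,\cdot)$ be the inverse of $B(x,\cdot)$. The function $b$ is bounded and $\nabla_xB=b\nabla a$. Thus $B$ and $\beta$ are $C^1$ with bounded derivatives. Consequently $w=B(\varphi)$ belongs to $V$ if and only if $\varphi=\beta(w)$ does, and
\begin{equation}\label{chain}
\nabla\varphi=\rho\,\big(\nabla w-b(\varphi)\nabla a\big),\qquad\text{where }\ \rho=\partial_w\beta(w)=1/A(\varphi).
\end{equation}
The weight $\rho$ lies between two positive constants and is a Lipschitz function of $w$, uniformly in $x$.

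For $\varphi\in H$ define
\[
\bu(t,\varphi)=R\big(\ff(\hp)+\bh(t)\big),\qquad
\bG(t,\varphi)=m(\varphi)K\hp-b(\varphi)\nabla a-\hp\,\bu(t,\varphi).
\]
If $w=B(\varphi)\in V$, then \eqref{chain} gives
\begin{equation}\label{flux}
\nabla w+\bG(t,\varphi)=A(\varphi)\nabla\varphi+m(\varphi)K\hp-\hp\,\bu(t,\varphi).
\end{equation}
When $|\varphi|\le1$, this is the flux $\bq$ in \eqref{weak}.

\begin{lemma}\label{lem}
Assume \textup{[N], [J], [A]} and $\bh\in\mathcal U$. For $\varphi,\psi\in H$ and $s,t\in[0,T]$,
\begin{gather}
\|\bu(t,\varphi)\|_{H^2}+\|\bG(t,\varphi)\|\le C,\label{G1}\\
\|\bG(t,\varphi)-\bG(s,\psi)\|\le C\big(\|\varphi-\psi\|+\|\bh(t)-\bh(s)\|_*\big),\label{G2}\\
\|\bG(t,\varphi)\|_V\le C(1+\|\nabla\varphi\|)\qquad\text{if }\varphi\in V.\label{G3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{conv}, each of $\hp$, $m(\varphi)$, $b(\varphi)$, $\nabla a$ and $\nabla J*\hp$ has three properties: it is bounded in $L^\infty$, it depends on $\varphi$ in a Lipschitz way in $L^2$, and its $V$ norm is at most $C(1+\|\nabla\varphi\|)$. These properties are preserved by sums and products, so $\ff(\hp)$ has them. By \eqref{stokes}, $\bu(t,\varphi)$ is then bounded in $H^2\subset L^\infty$. Since $R:\Vd'\to\Vd$ is bounded, $\bu(t,\varphi)$ also satisfies the analogue of \eqref{G2}. The field $\bG$ is a sum of products of these factors.
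\end{proof}

\begin{theorem}[\textbf{Existence of a strong solution}]\label{main}
Let $\Omega\subset\mathbb R^2$ be as above and assume \textup{[N], [J], [A]}. Let $\bh\in\mathcal U$, and let $\varphi_0\in V$ satisfy $|\varphi_0|\le1$. Then \eqref{s1}--\eqref{s4} has a strong solution on $[0,T]$ such that
\begin{gather}
\varphi\in L^\infty(0,T;V),\qquad\bu\in L^\infty(0,T;H^2),\label{r1}\\
\sqrt\sigma\,\varphi\in L^\infty(0,T;H^2),\qquad\sqrt\sigma\,\varphi'\in L^\infty(0,T;H)\cap L^2(0,T;V),\label{r2}
\end{gather}
where $\sigma(t)=t$. If $\varphi_0$ satisfies \eqref{comp}, then \eqref{r2} holds with $\sigma\equiv1$, and in particular \eqref{goal} holds. The norms in \eqref{r1} and \eqref{r2} are bounded uniformly for $\bh$ in bounded subsets of $\mathcal U$.
\end{theorem}

\begin{proof}
Take $\sigma\equiv1$ if \eqref{comp} holds, and $\sigma(t)=t$ otherwise.

\medskip\noindent\textbf{(Galerkin scheme)}
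Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces of $V$ with dense union, chosen so that $w_0:=B(\varphi_0)\in V_1$. We seek $w_n:[0,T]\to V_n$ with $w_n(0)=w_0$ and
\begin{equation}\label{gal}
(\rho_nw_n',\zeta)+(\nabla w_n+\bG_n,\nabla\zeta)=0\qquad\forall\,\zeta\in V_n.
\end{equation}
Here $\varphi_n=\beta(w_n)$, $\rho_n=1/A(\varphi_n)$ and $\bG_n=\bG(t,\varphi_n)$. Note that $\rho_nw_n'=\varphi_n'$.

In a basis $(e_i)$ of $V_n$, this is a system $M(c)c'=g(t,c)$ with $M_{ij}=(\rho_ne_i,e_j)$. The matrix $M$ is uniformly positive definite, and it is Lipschitz in $c$ because $V\subset L^3$. By \eqref{G2}, $g$ is continuous and globally Lipschitz in $c$. Thus $M^{-1}g$ is locally Lipschitz in $c$ with linear growth, and there is a solution $w_n\in C^1([0,T];V_n)$.

Since $\bh\in H^1(0,T;\Vd')$, estimate \eqref{G2} gives $\bG_n\in H^1(0,T;L^2)$. Also $\rho_n$ is Lipschitz in time with values in $L^3$. Their derivatives satisfy
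\begin{equation}\label{der}
\|\bG_n'\|\le C\big(\|w_n'\|+\|\bh'\|_*\big),\qquad|\rho_n'|\le C|w_n'|\quad\text{a.e.}
\end{equation}
It follows that $c'=M^{-1}g\in H^1(0,T)$, so \eqref{gal} may be differentiated in time.

In the next two steps we drop the index $n$ and write
\[
\bq=\nabla w+\bG,\qquad Y=(\rho w',w').
\]
The quantity $Y$ is comparable to $\|w'\|^2$.

\medskip\noindent\textbf{(Estimate for the flux)}
Take $\zeta=w'$ in \eqref{gal}. Since $\nabla w'=\bq'-\bG'$, we obtain from \eqref{der}
\[
\frac12\frac{d}{dt}\|\bq\|^2+Y=(\bq,\bG')\le\frac12Y+C\|\bq\|^2+C\|\bh'\|_*^2 .
\]
The initial flux $\bq_0=\nabla w_0+\bG(0,\varphi_0)$ does not depend on $n$. Gronwall's lemma, \eqref{G1} and $w(t)=w_0+\int_0^tw'$ give
\begin{equation}\label{E1}
\sup_{[0,T]}\|w\|_V^2+\int_0^TY\,dt\le C.
\end{equation}

\noindent\textbf{(Estimate for $w'$)}
Differentiate \eqref{gal} in time and again take $\zeta=w'$. This gives
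\[
\frac12Y'+\|\nabla w'\|^2=-\frac12(\rho'w',w')-(\bG',\nabla w').
\]
By \eqref{der} and \eqref{lady},
\[
|(\rho'w',w')|\le C\|w'\|\,\|w'\|_{L^4}^2\le CY\big(Y^{1/2}+\|\nabla w'\|\big).
\]
Young's inequality yields $Y'+\|\nabla w'\|^2\le C(1+Y)Y+C\|\bh'\|_*^2$. Therefore
\begin{equation}\label{ode}
(\sigma Y)'+\sigma\|\nabla w'\|^2\le C(1+Y)\,\sigma Y+Y+C\|\bh'\|_*^2 .
\end{equation}
If $\sigma(t)=t$, then $\sigma Y$ vanishes at $t=0$. If \eqref{comp} holds, then \eqref{flux} and $H^2\subset W^{1,4}$ show that $\bq_0\in H^1$ and $\bq_0\cdot\bn=0$. In that case \eqref{gal} at $t=0$ gives
\[
Y(0)=-(\bq_0,\nabla w'(0))=(\nabla\cdot\bq_0,w'(0))\le CY(0)^{1/2}.
\]
In both cases $(\sigma Y)(0)\le C$. By \eqref{E1}, the coefficient $1+Y$ in \eqref{ode} is bounded in $L^1(0,T)$. Gronwall's lemma gives
\begin{equation}\label{E2}
\sup_{[0,T]}\sigma\|w'\|^2+\int_0^T\sigma\|w'\|_V^2\,dt\le C.
\end{equation}

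\noindent\textbf{(Passage to the limit)}
By \eqref{E1}, $(w_n)$ is bounded in $H^1(Q)$. Along a subsequence, $w_n\to w$ weakly in $H^1(Q)$ and, by Rellich's theorem, strongly in $L^2(Q)$. Set $\varphi=\beta(w)$. Then $\varphi_n\to\varphi$ strongly in $L^2(Q)$ and weakly in $H^1(Q)$, and $\bG_n\to\bG(\cdot,\varphi)$ in $L^2(Q)$ by \eqref{G2}. Hence $\varphi(0)=\varphi_0$ and, for a.e.\ $t$,
\begin{equation}\label{lim}
(\varphi',\zeta)+(\nabla w+\bG(t,\varphi),\nabla\zeta)=0,
\end{equation}
first for $\zeta\in\bigcup_nV_n$ and then for all $\zeta\in V$. By weak lower semicontinuity, $w$ satisfies \eqref{E1} and \eqref{E2}, with essential suprema.

\medskip\noindent\textbf{(The bound $|\varphi|\le1$)}
Put $\bu=\bu(t,\varphi)$ and take $\zeta=(\varphi-1)^+$ in \eqref{lim}. On $\{\varphi>1\}$ we have $m(\varphi)=0$ and $\hp=1$. So \eqref{flux} gives
\[
\frac12\frac{d}{dt}\|\zeta\|^2+(A(\varphi)\nabla\zeta,\nabla\zeta)=(\bu,\nabla\zeta)=0.
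\]
As $\zeta(0)=0$, we get $\varphi\le1$. The choice $\zeta=\min\{\varphi+1,0\}$ gives $\varphi\ge-1$ in the same way. Thus $(\varphi,\bu)$ is a weak solution, and \eqref{r1} follows from \eqref{E1} and \eqref{G1}.

\medskip\noindent\textbf{(Estimates for $\|\varphi\|_{H^2}$ and $\|\varphi'\|_V$)}
Apply \eqref{neu} to \eqref{lim}. By \eqref{G3} and \eqref{E1}, for a.e.\ $t$,
\[
\|w\|_{H^2}\le C(1+\|w'\|).
\]
We have $|\nabla\rho|\le C(1+|\nabla w|)$ and $\|\nabla w\|\le C$. Hence \eqref{lady} gives, for every $\zeta\in V$,
\[
\|\rho\zeta\|_V\le C\big(\|\zeta\|_V+\|\nabla w\|_{L^4}\|\zeta\|_{L^4}\big)\le C\big(\|\zeta\|_V+\|w\|_{H^2}\|\zeta\|\big).
\]
Applying this to $\nabla\varphi=\rho(\nabla w-b(\varphi)\nabla a)$ and to $\varphi'=\rho w'$, we find
\[
\|\varphi\|_{H^2}+\|\varphi'\|\le C(1+\|w'\|),\qquad\|\varphi'\|_V\le C\big(\|w'\|_V+\|w'\|^2\big).
\]
By \eqref{E1} and \eqref{E2}, $\|w'\|$ and $\sqrt\sigma\|w'\|_V$ are bounded in $L^2(0,T)$, and $\sqrt\sigma\|w'\|$ is bounded in $L^\infty(0,T)$. So the solution is strong and satisfies \eqref{r2}.
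\end{proof}

\subsection{Uniqueness and Continuous Dependence}

The next estimate is the usual one for this type of equation; compare \cite[Section 3]{FGS}.

\begin{theorem}[\textbf{Weak-strong uniqueness}]\label{uniq}
Under the hypotheses of Theorem \ref{main}, let $(\bp,\bar\bu)$ be the solution constructed there for a force $\bar\bh\in\mathcal U$. Let $(\varphi,\bu)$ be any weak solution with force $\bh\in\mathcal U$. Then $z=\varphi-\bp$ and $\by=\bu-\bar\bu$ satisfy
\begin{equation}\label{stab}
\|z\|_{C([0,T];H)}+\|z\|_{L^2(0,T;V)}+\|\by\|_{L^2(0,T;\Vd)}\le C\big(\|z(0)\|+\|\bh-\bar\bh\|_{L^2(0,T;\Vd')}\big),
\end{equation}
where $C$ does not depend on $(\varphi,\bu)$ or $\bh$.
\end{theorem}

\begin{proof}
As in Lemma \ref{lem}, $\|\by\|_{\Vd}\le C(\|z\|+\|\bh-\bar\bh\|_*)$. The fluxes differ by
\begin{equation}\label{dq}
\bq-\bar\bq=A(\varphi)\nabla z+\big(A(\varphi)-A(\bp)\big)\nabla\bp+\big(m(\varphi)-m(\bp)\big)K\bp+m(\varphi)Kz-z\bar\bu-\varphi\by .
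\end{equation}
Test the difference of the two equations \eqref{weak} with $z$. By \eqref{lady} and Young's inequality,
\begin{align*}
\frac12\frac{d}{dt}\|z\|^2+\alpha_1\|\nabla z\|^2&\le C\big(\|z\|_{L^4}\|\nabla\bp\|_{L^4}+\|z\|+\|\bh-\bar\bh\|_*\big)\|\nabla z\|\\
&\le\frac{\alpha_1}{2}\|\nabla z\|^2+C\big(1+\|\nabla\bp\|_{L^4}^4\big)\|z\|^2+C\|\bh-\bar\bh\|_*^2 .
\end{align*}
Since $\|\nabla\bp\|_{L^4}^4\le C\|\bp\|_V^2\|\bp\|_{H^2}^2\in L^1(0,T)$, Gronwall's lemma gives \eqref{stab}.
\end{proof}

\subsection{The Compatibility Condition and the Double Obstacle Potential}\label{sharp}

This subsection justifies the two corrections described in the introduction. It is not used in the other proofs.

\begin{prop}[\textbf{Necessity of compatibility}]\label{nec}
Assume \textup{[N], [J], [A]}. If a strong solution has $\varphi\in L^\infty(0,T;H^2)$, then \eqref{comp} holds. There are smooth data with $|\varphi_0|\le\frac12$ for which \eqref{comp} fails.
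\end{prop}

\begin{proof}
Choose times $t_k\to0$ at which $\bq\cdot\bn=0$ and along which $\varphi(t_k)$ is bounded in $H^2$. Since $\varphi(t_k)\to\varphi_0$ in $H$, the convergence is also weak in $H^2$, and hence uniform. In addition $\nabla\varphi(t_k)\rightharpoonup\nabla\varphi_0$ in $L^2(\partial\Omega)$. The boundary condition passes to the limit and gives \eqref{comp}.

For the second claim, fix $x_0\in\partial\Omega$ and let $\varphi_0(x)=\varepsilon\sin\big((x-x_0)\cdot\bn(x_0)/\varepsilon\big)$. The normal flux in \eqref{comp} is continuous on $\partial\Omega$. At $x_0$ it is at least $\alpha_1-O(\varepsilon)$, which is positive for small $\varepsilon$.
\end{proof}

For $F_{do}$ we have $A=m(s)(a(x)-1)$. This cannot stay above $\alpha_1>0$ if $m$ is continuous and $m(\pm1)=0$. So hypotheses [A1] and [A4] of \cite{DG} exclude this potential. The mobility proposed for it in \cite[(1.11)]{DG} is instead positive, and constant near $\pm1$. The next result shows that the theorem does not extend to that case. As usual, $F_{do}'(\varphi)$ means $-\varphi+\gamma$ with $\gamma\in\partial\mathbb I_{[-1,1]}(\varphi)$.

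\begin{prop}[\textbf{Failure for the double obstacle potential}]
Let $\Omega$ be the unit disc, $J(x)=1+|x|^2$ and $F=F_{do}$. Let $m\in C[-1,1]$ be positive and equal to a constant $m_0$ near $s=1$. Then $\inf A>0$. However, there is a smooth compatible $\varphi_0$ with $|\varphi_0|\le1$ such that, for every $T>0$, the system \eqref{s1}--\eqref{s4} has no solution with
\[
|\varphi|\le1,\quad\varphi\in L^\infty(0,T;H^2),\quad\varphi'\in L^\infty(0,T;H),\quad\mu\in L^2(0,T;V),\quad\bu\in L^2(0,T;\Vd).
\]
\end{prop}

\begin{proof}
The function $a$ is smooth and radial, and $a\ge|\Omega|>1$. Hence $\inf A>0$.

We take $\varphi_0=1-\psi_0$, where $\psi_0\ge0$ is smooth, radial, and zero on $D=\{|x|<\frac12\}$. For small $\psi_0$, condition \eqref{comp} reads
\[
\partial_r\big((a-1)\psi_0\big)\big|_{r=1}-2\int_\Omega\psi_0=0.
\]
The left side is linear in $\psi_0$. It is negative for a nonzero $\psi_0$ with compact support in $\Omega$. It is positive for $|x|^{2k}$, cut off near $\overline D$, when $k$ is large. So it vanishes for a positive combination of the two. We scale this combination so that $\varphi_0$ is uniformly close to $1$.

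Suppose that a solution exists, and put $\psi=1-\varphi\ge0$. The mass $\kappa=\int_\Omega\psi>0$ is conserved, so $\Delta J*\psi=4\kappa$. The assumed regularity makes $\varphi$ continuous on $\overline Q$. For small $t$ we therefore have $m(\varphi)=m_0$ and $\varphi>-1$, so that $\gamma\ge0$ and $\gamma\psi=0$. Since $\mu=-(a-1)\psi+J*\psi-1+\gamma$, equation \eqref{s1} becomes
\begin{equation}\label{obs}
\psi'+\bu\cdot\nabla\psi-m_0\Delta\big((a-1)\psi\big)=-m_0(4\kappa+\Delta\gamma).
\end{equation}
In particular $\Delta\gamma(t)\in H$ for a.e.\ small $t$.

The derivatives $\psi'$, $\nabla\psi$ and $D^2\psi$ vanish a.e.\ on $\{\psi=0\}$, so $\Delta\gamma=-4\kappa$ there. On the nonempty open set $\{\psi(t)>0\}$ we have $\gamma=0$. Thus $\gamma(t)$ is nonnegative, superharmonic, and zero on an open set. By the strong minimum principle, $\gamma(t)\equiv0$.

Now test \eqref{obs} with $\zeta\in C_c^\infty(D)$, where $\zeta\ge0$ and $\int_\Omega\zeta=1$. Since $\|\psi(t)\|_{L^2(D)}=O(t)$,
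\[
(\psi(t),\zeta)=\int_0^t\big(\psi,\ \bu\cdot\nabla\zeta+m_0(a-1)\Delta\zeta\big)\,ds-4m_0\kappa t=-4m_0\kappa t+o(t).
\]
This contradicts $\psi\ge0$.
\end{proof}

\section{The Optimal Control Problem}

In Sections 4 and 5 we assume [N], [J], [A] and fix a compatible $\varphi_0$ with $|\varphi_0|\le1$. By Proposition \ref{nec}, compatibility is needed for the states to lie in the class \eqref{goal} used in \cite{DG}. Theorems \ref{main} and \ref{uniq} assign a unique state $(\varphi,\bu)$ to each control $\bh=\bU\in\mathcal U$.

Given $\varphi_d\in L^2(Q)$, $\bu_d\in L^2(0,T;\Gd)$ and $\varphi_\Omega\in H$, the problem is to minimise
\[
\mathcal J(\bU)=\int_0^T\big(\|\varphi-\varphi_d\|^2+\|\bu-\bu_d\|^2+\|\bU\|^2\big)\,dt+\|\varphi(T)-\varphi_\Omega\|^2
\]
over a nonempty convex set $\mathcal U_{ad}\subset\mathcal U$. Sets defined by pointwise bounds, as in \cite{DG}, are included. Such bounds do not control $\bU'$, so boundedness in $\mathcal U$ is a separate hypothesis in the next theorem. It is not needed in Section 5.

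\begin{theorem}[\textbf{Existence of an optimal control}]
Under the assumptions of this section, suppose that $\mathcal U_{ad}$ is bounded in $\mathcal U$ and closed in $L^2(0,T;\Gd)$. Then $\mathcal J$ attains its minimum on $\mathcal U_{ad}$.
\end{theorem}

\begin{proof}
A minimising sequence has a subsequence that converges weakly in $L^2(0,T;\Gd)$. Its limit lies in $\mathcal U_{ad}$, since this set is closed and convex. By the Aubin-Lions lemma the convergence is strong in $L^2(0,T;\Vd')$. The tracking terms then converge by \eqref{stab}, and the remaining term is weakly lower semicontinuous.
\end{proof}

\section{Characterisation of an Optimal Control}

\subsection{The adjoint problem}

Let $\bar\bU\in\mathcal U_{ad}$ have the state $(\bp,\bar\bu)$. The derivatives of $\bq$ and $\ff$ with respect to $\varphi$ at this state are
\begin{align*}
L\psi&=A(\bp)\nabla\psi+\psi\,\partial_sA(\bp)\nabla\bp+m'(\bp)\psi K\bp+m(\bp)K\psi-\psi\bar\bu,\\
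P\psi&=\bp\,\nabla J*\psi-\psi K\bp .
\end{align*}
Since $\bp$ and $\bar\bu$ belong to $L^\infty(0,T;H^2)$,
\begin{equation}\label{low}
\|L\psi-A(\bp)\nabla\psi\|+\|P\psi\|\le C\|\psi\|_{L^4}\qquad\text{for a.e.\ }t.
\end{equation}
The adjoint state is a pair $(\xi,\bv)$, with $\xi\in L^2(0,T;V)\cap H^1(0,T;V')$ and $\bv\in L^2(0,T;\Vd)$, such that
\begin{gather}
-\langle\xi',\psi\rangle+(L\psi,\nabla\xi)-(P\psi,\bv)=(\bp-\varphi_d,\psi)\qquad\forall\,\psi\in V,\label{a1}\\
\bv=R(\bar\bu-\bu_d+\bp\nabla\xi),\qquad\xi(T)=\bp(T)-\varphi_\Omega.\label{a2}
\end{gather}
This is the weak form of
\begin{gather*}
-\xi'-A(\bp)\Delta\xi+\big(m'(\bp)K\bp-\bar\bu\big)\cdot\nabla\xi+K\bp\cdot\bv+\nabla J*\big(m(\bp)\nabla\xi+\bp\bv\big)=\bp-\varphi_d,\\
-\nu\Delta\bv+\eta\bv+\xi\nabla\bp+\nabla p=\bar\bu-\bu_d,\qquad\nabla\cdot\bv=0,
\end{gather*}
with $\partial_{\bn}\xi=0$ and $\bv=0$ on $\Sigma$. Here $(\nabla J*\bg)(x)=\int_\Omega\nabla J(x-y)\cdot\bg(y)\,dy$. It is the adjoint system of \cite{DG}, except for the sign of this convolution. Our sign comes from transposing the odd kernel $\nabla J$.

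To solve it we use Lions' theorem \cite[Chapter 3]{LM} with time reversed. Let $\mathfrak a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $V$, measurable in $t$, with $\mathfrak a(t;\psi,\psi)\ge c\|\psi\|_V^2-C\|\psi\|^2$ for some $c>0$. The theorem states that, for $g\in L^2(0,T;V')$ and a prescribed $\xi(T)\in H$, the equation $-\xi'+\mathfrak a(t;\xi,\cdot)=g$ has exactly one solution in $L^2(0,T;V)\cap H^1(0,T;V')$.

Eliminating $\bv$ from \eqref{a1} gives such an equation, with
\[
\mathfrak a(t;\xi,\psi)=(L\psi,\nabla\xi)-\big(P\psi,R(\bp\nabla\xi)\big).
\]
By \eqref{low}, this form differs from $(A(\bp)\nabla\psi,\nabla\xi)$ by at most $C\|\psi\|_{L^4}\|\nabla\xi\|$. The hypotheses of Lions' theorem follow from \eqref{lady} and Young's inequality. So the adjoint state exists and is unique.

\subsection{First order necessary optimality condition}

The following is \cite[Theorem 5.3]{DG}, with $m$ and $\lambda$ of class $C^1$ in place of $C^2$. We apply the usual duality computation directly to the difference of two states.

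\begin{theorem}[\textbf{First order necessary optimality condition}]
Assume \textup{[N], [J], [A]}, \eqref{comp} and $|\varphi_0|\le1$. Let $\bar\bU$ minimise $\mathcal J$ over a convex set $\mathcal U_{ad}\subset\mathcal U$, and let $(\xi,\bv)$ solve \eqref{a1}--\eqref{a2}. Then
\[
\int_0^T(\bar\bU+\bv,\bU-\bar\bU)\,dt\ge0\qquad\forall\,\bU\in\mathcal U_{ad}.
\]
\end{theorem}

\begin{proof}
For $0<\varepsilon\le1$ let $(\varphi,\bu)$ be the state of $\bU_\varepsilon=\bar\bU+\varepsilon(\bU-\bar\bU)$. Put $z=\varphi-\bp$ and $\by=\bu-\bar\bu$. Their norms in \eqref{stab} are $O(\varepsilon)$. By Theorem \ref{main}, $z$ is bounded in $L^\infty(0,T;H^2)$. Agmon's inequality $\|z\|_{L^\infty}^2\le C\|z\|\,\|z\|_{H^2}$ therefore shows that $z\to0$ uniformly on $Q$ as $\varepsilon\to0$.

Since $\ff$ is quadratic, $\ff(\varphi)-\ff(\bp)=Pz+\ff(z)$. Together with \eqref{dq}, this gives
\begin{equation}\label{diff}
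(z',\zeta)+(Lz-\bp\by+\br,\nabla\zeta)=0\quad\forall\,\zeta\in V,\qquad\by=R\big(Pz+\ff(z)+\varepsilon(\bU-\bar\bU)\big),
\end{equation}
where
\begin{align*}
\br={}&\big(A(\varphi)-A(\bp)\big)\nabla z+\big(A(\varphi)-A(\bp)-\partial_sA(\bp)z\big)\nabla\bp\\
&+\big(m(\varphi)-m(\bp)\big)Kz+\big(m(\varphi)-m(\bp)-m'(\bp)z\big)K\bp-z\by .
\end{align*}
The functions $m'$ and $\lambda'$ are uniformly continuous, and $\|z\nabla\bp\|\le C\|z\|_V$. Hence
\[
\|\br\|+\|\ff(z)\|\le o(1)\big(\|z\|_V+\|\by\|\big)
\]
uniformly in $t$. So $\br$ and $\ff(z)$ are $o(\varepsilon)$ in $L^2(Q)$.

Take $\zeta=\xi$ in \eqref{diff} and $\psi=z$ in \eqref{a1}, and subtract. We obtain
\[
\frac{d}{dt}(z,\xi)+(\bp-\varphi_d,z)=(\bp\nabla\xi,\by)-(Pz,\bv)-(\br,\nabla\xi).
\]
The symmetry of $R$ gives
\[
(\bar\bu-\bu_d+\bp\nabla\xi,\by)=\big(\bv,\,Pz+\ff(z)+\varepsilon(\bU-\bar\bU)\big).
\]
Add these identities and integrate in time. Since $z(0)=0$,
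\[
\big(\bp(T)-\varphi_\Omega,z(T)\big)+\int_0^T\big[(\bp-\varphi_d,z)+(\bar\bu-\bu_d,\by)\big]dt=\varepsilon\int_0^T(\bv,\bU-\bar\bU)\,dt+o(\varepsilon).
\]
Expanding the squares in $\mathcal J$, we conclude that
\[
0\le\mathcal J(\bU_\varepsilon)-\mathcal J(\bar\bU)=2\varepsilon\int_0^T(\bar\bU+\bv,\bU-\bar\bU)\,dt+o(\varepsilon).
\]
Divide by $2\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} Alt, H. W., and Luckhaus, S. (1983). Quasilinear elliptic-parabolic differential equations. Mathematische Zeitschrift, 183, 311--341.
\bibitem{CFG} Cavaterra, C., Frigeri, S., and Grasselli, M. (2022). Nonlocal Cahn--Hilliard--Hele--Shaw systems with singular potential and degenerate mobility. Journal of Mathematical Fluid Mechanics, 24, 13.
\bibitem{DPG} Della Porta, F., and Grasselli, M. (2016). On the nonlocal Cahn--Hilliard--Brinkman and Cahn--Hilliard--Hele--Shaw systems. Communications on Pure and Applied Analysis, 15, 299--317.
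\bibitem{DG} Dharmatti, S., and Greeshma K (2023). Regularity and optimal control of nonlocal Cahn--Hilliard--Brinkman system with singular potential. arXiv:2311.05008.
\bibitem{DP} Dharmatti, S., and Perisetti, L. N. M. (2021). Nonlocal Cahn--Hilliard--Brinkman system with regular potential: regularity and optimal control. Journal of Dynamical and Control Systems, 27, 221--246.
\bibitem{EG} Elliott, C. M., and Garcke, H. (1996). On the Cahn--Hilliard equation with degenerate mobility. SIAM Journal on Mathematical Analysis, 27, 404--423.
\bibitem{FGG} Frigeri, S., Gal, C. G., and Grasselli, M. (2021). Regularity results for the nonlocal Cahn--Hilliard equation with singular potential and degenerate mobility. Journal of Differential Equations, 287, 295--328.
\bibitem{FGGS} Frigeri, S., Gal, C. G., Grasselli, M., and Sprekels, J. (2019). Two-dimensional nonlocal Cahn--Hilliard--Navier--Stokes systems with variable viscosity, degenerate mobility and singular potential. Nonlinearity, 32, 678.
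\bibitem{FGR} Frigeri, S., Grasselli, M., and Rocca, E. (2015). A diffuse interface model for two-phase incompressible flows with non-local interactions and non-constant mobility. Nonlinearity, 28, 1257.
\bibitem{FGS} Frigeri, S., Grasselli, M., and Sprekels, J. (2020). Optimal distributed control of two-dimensional nonlocal Cahn--Hilliard--Navier--Stokes systems with degenerate mobility and singular potential. Applied Mathematics and Optimization, 81, 899--931.
\bibitem{Gri} Grisvard, P. (1985). Elliptic problems in nonsmooth domains. Pitman.
\bibitem{Lio} Lions, J.-L. (1969). Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires. Dunod.
\bibitem{LM} Lions, J.-L., and Magenes, E. (1972). Non-homogeneous boundary value problems and applications, Vol.~I. Springer.
\bibitem{Tem} Temam, R. (2001). Navier--Stokes equations: theory and numerical analysis. AMS Chelsea Publishing.
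\end{thebibliography}

\end{document}
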